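# Anytime-valid spacing tests outperform the classical ones: exact optimal rates against every alternative

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast spacings of a fixed order $m$ can produce evidence against a continuous null distribution. For every alternative, we find the best exponent $G_m$ of a test that bets sequentially on spacing lengths, and the best exponent $K_m$ of a classical test that is symmetric in the spacings. No smoothness or boundedness is assumed, and one explicit $e$-process attains $G_m$ against all alternatives at once. The exponents satisfy $K_m=(G_0+\cdots+G_{m-1})/m$. It follows that the anytime-valid test is strictly more Bahadur-efficient than every classical symmetric test of the same order, unless both exponents are infinite or the alternative is the null conditioned on a set. The relative efficiency tends to $2$ under small bounded perturbations and to infinity under deep narrow notches. In every dimension, $G_m$ is within $1/(2m)$ of the Kullback–Leibler divergence. We also classify all test martingales that are symmetric functions of the current spacings.

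## 1 Introduction

### 1.1 Background

Goodness-of-fit tests based on spacings go back to Greenwood (1946), Moran (1951) and Darling (1953). Their Pitman efficiency is well understood. The sum of squares is locally optimal among additive statistics of disjoint spacings (Sethuraman and Rao, 1970; del Pino, 1979), and Cressie (1979) and Hall (1986) treat overlapping spacings. Less is known at fixed alternatives. Zhou and Jammalamadaka (1989) obtained exact Bahadur slopes, mainly when the *number* of spacings is fixed. We know of no formula for the best slope when their *order* is fixed.

Hao and Chan (2026) introduced $e$-spacing tests, which bet on whether the next observation falls in one of the longest spacings. For regular densities with a positive minimum, their maximum spacing test has log-evidence of order $(\log n)^2$. They obtain linear growth for continuous densities by using spacings of order $n^\phi$ with $\phi>1/2$. Their optimality results concern the tuning of these particular bets. Their multivariate test can fail when the transformed coordinates are uniform but dependent.

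This leaves two basic questions. What is the best $e$-spacing test? How does it compare with the classical spacing tests? We answer both. For unrestricted tests, the best exponent is the Kullback–Leibler divergence, both at a fixed sample size (Bahadur, 1971; Tusnády, 1977) and sequentially (Ram and Ramdas, 2026). For spacing tests the two answers differ, and the sequential one is larger.

### 1.2 Setup for sequential spacing tests

Let $X_1,X_2,\ldots$ be i.i.d., let $F_0$ be a continuous null CDF, and put $U_i=F_0(X_i)$. Write $P$ and $F$ for the law and the CDF of $U_i$. We test $P=P_0$, where $P_0=\mathrm{Unif}[0,1]$. A tie refutes the null outright, so we assume that $F$ is continuous. Nothing else is assumed.

Let $\mathcal F_t=\sigma(U_1,\ldots,U_t)$. A nonnegative $P_0$-supermartingale $\Lambda_n$ with $\Lambda_0=1$ is an $e$-process. By Ville's inequality, rejecting when $\Lambda_n\ge1/\alpha$ has level $\alpha$ under continuous monitoring. An $e$-variable is a nonnegative statistic with null mean at most one. We write $\mathbb E_0$ for null expectation. Almost sure statements refer to $P$.

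Let $Q=F^{-1}$, with $Q(0)=0$ and $Q(1)=1$, and define $Z=Q'\{F(U_1)\}$. If $P$ has a density $p$, then $Z=1/p(U_1)$. Otherwise $Z=0$ with positive probability. In both cases,
$$
\mathbb EZ\le1,\qquad \mathrm{KL}:=\mathrm{KL}(P\|P_0)=-\mathbb E\log Z .
$$
Let $\xi_1,\xi_2,\ldots$ be independent standard exponential variables, independent of $Z$, and put $Y_j=Z(\xi_1+\cdots+\xi_j)$. The two exponents of this article are
$$
G_j=-\mathbb E\log\mathbb E(Z\mid Y_{j+1})\quad(j\ge0),\qquad K_m=\frac1m\sum_{j=0}^{m-1}G_j\quad(m\ge1). \tag{1}
$$

The article makes three contributions.

- On the methodological side, we construct an $e$-process of any fixed order $m$ that needs no further tuning. Already for $m=1$, it grows exponentially against every alternative in every dimension.
- On the theoretical side, we prove that $G_m$ is the optimal sequential exponent and $K_m$ is the optimal classical exponent. The upper bounds cover arbitrary measurable symmetric rules, including rules chosen with knowledge of $P$.
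- We quantify the gap between them. We also identify the spacing martingales that use only the current multiset of spacings: they are the mixtures of likelihood ratios for distributions with holes.

Section 2 defines the tests. Sections 3 and 4 give the sequential and classical optima, Section 5 compares them, and Section 6 treats multivariate data. The proofs are in the appendices.

## 2 Methodology: betting on spacing lengths

### 2.1 Spacing strategies

Fix $m\ge1$. Just before $U_t$ arrives, cut $[0,1]$ at every $m$th order statistic of $U_1,\ldots,U_{t-1}$. This gives $\lfloor t/m\rfloor$ complete blocks, each made of $m$ consecutive first-order spacings, and at most one incomplete block.

Let block $B_{i,t}$ have length $d_{i,t}$ and scaled length $y_{i,t}=td_{i,t}$. Let $H_t$ be the scaled length of the block that receives $U_t$. Given $\mathcal F_{t-1}$, its laws under $P_0$ and $P$ are
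$$
\nu_{0,t}=\sum_id_{i,t}\,\delta_{y_{i,t}},\qquad \nu_{1,t}=\sum_iP(B_{i,t})\,\delta_{y_{i,t}} .
$$

**Definition 1.** An *order-$m$ strategy* is a process $\prod_{t\le n}h_t(H_t)$, where $h_t\ge0$ is an $\mathcal F_{t-1}$-measurable function with $\int h_t\,d\nu_{0,t}\le1$. It is

- *symmetric* if $h_t$ is determined by $t$ and the multiset $\{d_{i,t}\}$;
- *regular* if, for every $L$, the total variation of $h_t\wedge L$ is almost surely bounded in $t$.

Every strategy is an $e$-process. A symmetric strategy may be arbitrarily irregular, and a regular strategy may use the whole past. Some restriction is necessary, because a general predictable $h_t$ can recognize the location of each block from its exact length.

For fixed $m$, each bet of Hao and Chan (2026), including their oracle bet, is monotone in the length. A predictable combination of these bets is the sum of two nonnegative monotone functions, so the variation of $h_t\wedge L$ is at most $2L$. All these strategies are regular.

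### 2.2 A universal $e$-process

Let $\mathcal I_j$ partition $[0,\infty]$ into $[2^j,\infty]$ and the bins $[l2^{-j},(l+1)2^{-j})$, $0\le l<4^j$. Let $N_t(I)=\#\{s\le t:H_s\in I\}$. For $I\in\mathcal I_j$, the null probability and the estimated probability of $\{H_t\in I\}$ are
$$
D_t(I)=\nu_{0,t}(I),\qquad \widehat D_{t,j}(I)=\frac{N_{t-1}(I)+1}{t-1+|\mathcal I_j|}.
$$
With $I_{t,j}\in\mathcal I_j$ denoting the bin that contains $H_t$, define
$$
\Lambda_n^{(m)}=\sum_{j\ge1}2^{-j}\prod_{t=1}^n\frac{\widehat D_{t,j}(I_{t,j})}{D_t(I_{t,j})}. \tag{2}
$$
Each product is a regular strategy, so $\Lambda^{(m)}$ is an $e$-process. It replaces the Bernoulli ratio of Hao and Chan by a multinomial ratio with a learned numerator. In practice one can start the $j$th product at time $2^j$. Then only $O(\log n)$ products are active, and the proofs are unchanged.

## 3 Optimal sequential rate

**Theorem 1 (Sequential optimum).** *Fix $m\ge1$ and any $P$.*

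1. *Almost surely, $\liminf_n n^{-1}\log\Lambda_n^{(m)}\ge G_m$.*
2. *Every symmetric or regular order-$m$ strategy $\Lambda$, even one that depends on $P$, satisfies $\limsup_n n^{-1}\log\Lambda_n\le G_m$ almost surely.*

The proof identifies the ideal bet on a block of scaled length $y$ as $1/\mathbb E(Z\mid Y_{m+1}=y)$. This is an empirical Bayes rule in the sense of Robbins (1956), with the length acting as a noisy measurement of the local density. The process (2) learns this rule without estimating $p$.

## 4 Optimal classical rate

### 4.1 Symmetric and overlapping statistics

For a sample of size $n$, use the blocks with $t=n+1$. Call a function of the first-order spacings *block-symmetric* if it is unchanged when the complete blocks are permuted. This includes every symmetric function of the disjoint $m$th order spacings. For $m=1$ it includes the Greenwood, Moran, Darling and maximum spacing statistics.

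**Theorem 2 (Classical optimum).** *Fix $m\ge1$.*

1. *There are $e$-variables $E_n^\star$, symmetric in the lengths of the complete blocks and not depending on $P$, such that $n^{-1}\log E_n^\star\to K_m$ almost surely for every $P$.*
2. *For every $P$, all block-symmetric $e$-variables $E_n$ and all block-symmetric valid $p$-values $\mathsf p_n$ satisfy, almost surely,*
$$
\limsup_n n^{-1}\log E_n\le K_m,\qquad \limsup_n n^{-1}\log(1/\mathsf p_n)\le K_m .
$$

Thus $2K_m$ is the best exact Bahadur slope in the whole class. It is attained by $\mathsf p_n=\min(1,1/E_n^\star)$.

Overlapping statistics obey a related bound. Let $\mu_n$ be the empirical law of all windows of $m+1$ consecutive first-order spacings, scaled by $n+1$. Let $\mu$ be the law of $(Z\xi_1,\ldots,Z\xi_{m+1})$.

**Proposition 1 (Overlapping spacings).** *Almost surely $\mu_n\to\mu$ weakly. For every weak neighborhood $O$ of $\mu$,*
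$$
\liminf_n n^{-1}\log P_0(\mu_n\in O)\ge-G_m .
$$

For example, let $h\ge0$ be lower semicontinuous and let $c<\int h\,d\mu$. The test that rejects when $\int h\,d\mu_n>c$ has size at least $e^{-nG_m-o(n)}$. Such overlapping tests of order $m+1$ cannot beat the sequential exponent of order $m$.

### 4.2 Martingales of the current spacings

The process (2) uses past spacings as well as current ones. We next describe the martingales that do not. For $\ell_1\ge\ell_2\ge\cdots\ge0$ with $\sum_j\ell_j\le1$, and independent uniform variables $\eta_j$, put
$$
Q_\ell(v)=\Big(1-\sum_j\ell_j\Big)v+\sum_j\ell_j\mathbb 1(\eta_j\le v). \tag{3}
$$
This is the quantile function of a distribution with randomly placed holes of lengths $\ell_j$.

**Theorem 3 (Classification).** *A nonnegative process with $\Lambda_0=1$ is a $P_0$-martingale, with each $\Lambda_n$ a symmetric function of the $n+1$ spacings, if and only if the following holds. There is a random sequence $\ell$ such that each $\Lambda_n$ is the joint density of $Q_\ell(V_1),\ldots,Q_\ell(V_n)$. Here the $V_i$ are i.i.d. uniform, and $\ell$, $(\eta_j)$ and $(V_i)$ are independent.*

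**Example 1.** A single hole of length $\ell<1$ gives the martingale $(1-\ell)^{-n-1}\sum_i(d_{i,n+1}-\ell)_+$, where $m=1$.

## 5 Comparison of the two rates

**Theorem 4 (Sequential advantage).** *Let $P\ne P_0$ and $m\ge1$.*

1. *If $\mathrm{KL}=\infty$, every $G_j$ is infinite. If $P$ is uniform on a Borel set, every $G_j$ equals $\mathrm{KL}$. In all other cases $0<G_0<G_1<\cdots$, and hence*
$$
0<K_m<K_{m+1}<G_m .
$$
2. *We always have $\mathrm{KL}-1/(2m)\le G_m\le\mathrm{KL}$.*
3. *Let $p=1+\varepsilon h$, where $h$ is bounded, $\int h=0$ and $\int h^2=1$. As $\varepsilon\to0$,*
$$
G_m\sim(m+1)\varepsilon^4/2,\qquad K_m\sim(m+1)\varepsilon^4/4 .
$$
4. *Fix $\rho\in(0,1/2)$. Let $p=\rho$ on a set of measure $w$, and let $p$ be constant elsewhere. As $w\to0$,*
$$
\frac{G_m}{K_m}\sim\frac{\rho^{1/(1-\rho)}}{1-\rho}\,\log\frac1w .
$$

These ratios compare sample sizes. Suppose $0<\mathrm{KL}<\infty$ and let $\alpha\to0$. The test based on (2) rejects by time $\{1+o(1)\}\log(1/\alpha)/G_m$. No sequence of block-symmetric $p$-values falls below $\alpha$ before time $\{1-o(1)\}\log(1/\alpha)/K_m$, even without a correction for monitoring. Under part 3, the anytime-valid test therefore needs about half as many observations as the best such test. Under part 4, it needs a vanishing fraction.

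## 6 Multivariate distribution test

Suppose that $X_i\in\mathbb R^d$ and that the null has a positive density. Apply the Rosenblatt (1952) transform, and define $U_i$ by interleaving the binary digits of the $d$ transformed coordinates. The map $X_i\mapsto U_i$ is a Borel injection that carries the null to $P_0$. It therefore preserves the law of the likelihood ratio. It also destroys smoothness, but our theorems do not use smoothness.

**Corollary 1.** *In every dimension, Theorems 1 and 2 hold for every atomless alternative, with $Z$ the ratio of the null density to the alternative density at $X_1$. The exponents do not depend on the ordering of the coordinates. The process $\Lambda^{(1)}$ grows at least exponentially against every such alternative, and*
$$
n^{-1}\log\sum_{m\ge1}2^{-m}\Lambda_n^{(m)}\to\mathrm{KL}\quad\text{almost surely}.
$$

This removes the multivariate limitation noted by Hao and Chan (2026). Other $e$-processes are known to attain $\mathrm{KL}$ (Ram and Ramdas, 2026). The corollary shows that spacings of fixed orders suffice.

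## Appendix A Proofs of main results

### A.1 Preliminaries

When $P$ has a density, define for $y>0$
$$
A_j(y)=\int_0^1p^{j+1}e^{-py}\,du=\mathbb E(Z^{-j}e^{-y/Z}),\qquad g_j=A_{j+1}/A_j .
$$
Then $A_j'=-A_{j+1}$, and $Y_{j+1}$ has density $y^jA_{j+1}(y)/j!$. Bayes' formula gives
$$
g_j(y)=1/\mathbb E(Z\mid Y_{j+1}=y). \tag{4}
$$
The quantity $-g_j'(y)$ is the variance of $1/Z$ under its law tilted by $Z^{-j}e^{-y/Z}$. So $g_j$ is nonincreasing, and it is strictly decreasing unless $Z$ is constant.

For general $P$, let $\nu_1$ be the law of $Y_{m+1}$, and put
$$
\nu_0(dy)=\mathbb E(Z\mid Y_{m+1}=y)\,\nu_1(dy)+(1-\mathbb EZ)\,\delta_\infty(dy).
$$
These are probability measures with no atoms in $(0,\infty)$, and $G_m=\mathrm{KL}(\nu_1\|\nu_0)$. The next four lemmas are proved in Appendix B.

**Lemma 1.** *Almost surely, the empirical law of $y_{i,t}$ over the complete blocks converges to the law of $Y_m$, and $\mu_n\to\mu$. Moreover, $\nu_{1,t}\to\nu_1$ and $\nu_{0,t}\to\nu_0$ weakly on $[0,\infty]$.*

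**Lemma 2.** *Let $\mathrm{KL}<\infty$. Put $a_0=0$ and $a_j=\mathbb E\log A_j(Y_j)$ for $j\ge1$. These numbers are finite, and $G_j=a_{j+1}-a_j+1$. Consequently, $K_m=1+a_m/m$.*

For the next lemma, let $q$ be the average of $p$ over each of $k$ equal cells. Define $A_j^q$ and $g_j^q$ using $q$ in place of $p$. If $\mathrm{KL}<\infty$, then $\mathrm{KL}(p\|q)=\mathrm{KL}-\int q\log q\to0$ along dyadic $k$, and so $q\to p$ in $L^1$.

Write $y_i=y_{i,n+1}$. Let $q_{[i]}$ be the value of $q$ on block $i$ if the closed block lies in the interior of one cell, and let $q_{[i]}=0$ otherwise.

**Lemma 3.** *Let $\mathrm{KL}<\infty$, and let $E_n$ be block-symmetric $e$-variables. Let $u_i\in[0,1]$ be a function of $n$, $y_i$ and the multiset of block lengths. For $M>0$, put*
$$
S_n=\sum_iu_i\{q_{[i]}\wedge M-g_m^q(y_i)\},
$$
*where the sum is over complete blocks. For every $\theta\ge0$, almost surely,*
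$$
\limsup_n n^{-1}(\log E_n+\theta S_n)\le K_m+\mathrm{KL}(p\|q)+\theta^2M^2 .
$$

**Lemma 4.** *Let $\mathrm{KL}<\infty$. Let $f_t$ be predictable functions with values in $[0,L]$ that vanish outside $[\delta,R]\subset(0,\infty)$. Suppose that their variations are bounded in $t$, or that each $f_t$ is determined by the multiset $\{d_{i,t}\}$. Then, almost surely,*
$$
\limsup_t\Big(\int f_t\,d\nu_{1,t}-\int f_tg_m\,d\nu_{0,t}\Big)\le0 .
$$

The proof of Lemma 4 uses Theorem 2. The proofs of Theorems 2 and 4 use neither Lemma 4 nor Theorem 1.

### A.2 Proof of Theorem 1

**Step 1: The lower bound.** Fix $j$ and put $r=|\mathcal I_j|$. By Lemma 1 and the strong law for bounded martingale differences, $N_n(I)/n\to\nu_1(I)$ and $D_n(I)\to\nu_0(I)$ for all $I\in\mathcal I_j$.

The product of the numerators in (2) equals
$$
\frac{(r-1)!\prod_IN_n(I)!}{(n+r-1)!}.
$$
By Stirling's formula, its logarithm is $n\sum_I\nu_1(I)\log\nu_1(I)+o(n)$. Since $D_t\le1$, we also have
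$$
\liminf_n n^{-1}\sum_{t\le n}\log\frac1{D_t(I_{t,j})}\ge\sum_{I:\nu_1(I)>0}\nu_1(I)\log\frac1{\nu_0(I)} .
$$
The exponent of $\Lambda^{(m)}$ is therefore at least the divergence between $\nu_1$ and $\nu_0$ on $\mathcal I_j$. The partitions are nested and generate the Borel sets of $[0,\infty]$, so these divergences increase to $G_m$.

**Step 2: A reference bet.** For the upper bound, assume $G_m<\infty$. Then $\mathrm{KL}<\infty$ by Theorem 4. Write $g=g_m$ and fix $\varepsilon,\delta,L>0$.

Let $C_t$ be the union of the blocks with $h_t(y_{i,t})>L$ or $y_{i,t}<\delta$. There are at most $t$ blocks, so $\mathrm{Leb}(C_t)\le1/L+\delta$. Define
$$
r_t=g(H_t\vee\delta)+\varepsilon+p(U_t)\mathbb 1(U_t\in C_t).
$$
For $R>\delta$, split $h_t=h_t'+h_t''+h_t'''$, where
$$
h_t'=(h_t\wedge L)\mathbb 1_{[\delta,R]},\qquad h_t''=(h_t\wedge L)\mathbb 1_{(R,\infty)} .
$$
The remainder $h_t'''(H_t)$ is nonnegative and vanishes unless $U_t\in C_t$. Hence
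$$
\mathbb E\Big\{\frac{h_t(H_t)}{r_t}\,\Big|\,\mathcal F_{t-1}\Big\}\le\int\frac{h_t'}{g+\varepsilon}\,d\nu_{1,t}+\frac L\varepsilon\nu_{1,t}(R,\infty)+\int h_t'''\,d\nu_{0,t}.
$$
By Lemma 4, the first term is at most $\int h_t'\,d\nu_{0,t}+o(1)$. The limit of the second term tends to zero as $R\to\infty$. So the conditional mean $c_t$ on the left satisfies $\limsup_tc_t\le1$.

The product of the factors $h_t(H_t)/\{r_t(c_t\vee1)\}$ is a nonnegative $P$-supermartingale, and hence is almost surely bounded. Therefore
$$
\limsup_n n^{-1}\log\Lambda_n\le\limsup_n n^{-1}\sum_{t\le n}\log r_t .
$$

**Step 3: Growth of the reference bet.** We have
$$
\log r_t\le\log\{g(H_t\vee\delta)+\varepsilon\}+\mathbb 1(U_t\in C_t)\log\{1+p(U_t)/\varepsilon\}.
$$
The first term is a bounded continuous function of $H_t$. By Lemma 1, the martingale strong law and the monotonicity of $g$, its average has a limit of at most $\int\log(g+\varepsilon)\,d\nu_1$.

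Split the second term according to whether $p(U_t)\le M$. By the martingale and i.i.d. strong laws, the upper limit of its average is at most
$$
M(1/L+\delta)\log(1+M/\varepsilon)+\int_{p>M}p\log(1+p/\varepsilon)\,du .
$$
Let $L\to\infty$ and $\delta\to0$, and then let $M\to\infty$. This bound vanishes because $\mathrm{KL}<\infty$. Finally, $\int\log(g+\varepsilon)\,d\nu_1\downarrow G_m$ as $\varepsilon\downarrow0$. ∎

### A.3 Proof of Theorem 2

**Step 1: The upper bound.** If $K_m<\infty$, then $\mathrm{KL}<\infty$ by Theorem 4. Apply Lemma 3 with $\theta=0$ and let $k\to\infty$. For $p$-values, apply this bound to the $e$-variables $\kappa\mathsf p_n^{\kappa-1}$ and let $\kappa\downarrow0$.

**Step 2: Construction.** Call $f\ge0$ *feasible* if it is nonincreasing and $\int y^{m-1}f(y)\,dy\le\Gamma(m)$. Write $t=n+1=Nm+r$ with $0\le r<m$, and define
$$
E_n^f=\frac{t^{t-m}}{t!}\prod_{i=1}^Nf(y_i).
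$$
Let $T\sim\mathrm{Gamma}(t)$ be independent of the data. Under $P_0$, the variables $Td_{i,t}$ are independent gamma variables. Their shape is $m$ for a complete block and $r$ for the incomplete one. Also, $\mathbb E\{e^T\mathbb 1(T\le t)\}=t^t/t!$. Since $f$ is nonincreasing,
$$
\frac{t^t}{t!}\,\mathbb E_0\prod_{i\le N}f(y_i)\le\mathbb E_0\Big\{e^T\mathbb 1(T\le t)\prod_{i\le N}f(Td_{i,t})\Big\}\le\frac{t^r}{r!}\le t^m .
$$
So $E_n^f$ is an $e$-variable.

The function $f_0(y)=m!\,(1+y)^{-m-1}$ is feasible. Consider all $f=(1-\varepsilon)\tilde f+\varepsilon f_0$, where $\varepsilon\in(0,1)$ is rational and $\tilde f$ is a feasible right-continuous step function with finitely many rational knots and values. Let $E_n^\star$ be a mixture of the corresponding $E_n^f$ with fixed positive weights.

**Step 3: Growth.** Each such $f$ satisfies $|\log f(y)|\le C\log(2+y)$, and $\sum_iy_i\le t$. Lemma 1 and uniform integrability give
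$$
n^{-1}\log E_n^f\to1+m^{-1}\mathbb E\log f(Y_m).
$$
If $\mathrm{KL}<\infty$, take $\tilde f\uparrow A_m$ and then $\varepsilon\downarrow0$. By monotone convergence and Lemma 2, the exponent of $E_n^\star$ is at least $K_m$. If $\mathrm{KL}=\infty$, take $\tilde f\uparrow cy^{-1/2}e^{-y}$ with $c>0$ small. The exponent is then infinite, because $\mathbb E\log Y_m=-\infty$. Step 1 completes the proof. ∎

### A.4 Proof of Proposition 1

The convergence is part of Lemma 1. For the bound, we may assume $\mathrm{KL}<\infty$. Under $P_0$, the scaled spacings are distributed as $x_i/\bar x$, where $x_1,\ldots,x_t$ are independent standard exponentials and $t=n+1$.

We change their law. Let $x_1,\ldots,x_{t-1}$ be the stationary Markov chain of order $m$ with transition density $A_{m+1}(s+x)/A_m(s)$, where $s$ is the sum of the previous $m$ values. Its windows of length $m+1$ have law $\mu$. It is ergodic because the transition density is positive. Independently, let $x_t$ be $(1-\mathbb EZ)t$ plus a standard exponential.

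Under the new law, $\bar x\to1$ and $\mu_n\to\mu$ in probability. By the ergodic theorem and Lemma 2, the log-likelihood ratio divided by $t$ tends to
$$
a_{m+1}-a_m+\mathbb EZ+(1-\mathbb EZ)=G_m .
$$
Hence $P_0(\mu_n\in O)\ge\{1-o(1)\}e^{-t(G_m+\varepsilon)}$ for every $\varepsilon>0$. ∎

### A.5 Proof of Theorem 3

We use the representation theorem of Kallenberg (1973). A right-continuous process on $[0,1]$ that starts at zero, is continuous in probability and has exchangeable increments can be written as
$$
av+\sigma B(v)+\sum_j\ell_j\{\mathbb 1(\eta_j\le v)-v\}.
$$
Here $\sum_j\ell_j^2<\infty$. The Brownian bridge $B$, the i.i.d. uniform sequence $(\eta_j)$ and the coefficients $(a,\sigma,\ell)$ are independent.

Suppose that $\Lambda$ is a martingale of the stated kind. The densities $\Lambda_n$ are consistent and symmetric in the observations. By de Finetti's theorem, they describe a sequence that is i.i.d. given a random quantile function $\widetilde Q$.

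The spacings of this sequence are exchangeable, so its $i$th order statistic has mean $i/(n+1)$. Sample quantiles converge at continuity points, which gives $\mathbb E\widetilde Q(v)=v$ outside a countable set. By monotonicity, $\widetilde Q$ has no fixed jump, including at $0$ and $1$.

Let $n+1\to\infty$ through multiples of $k$. The increments of $\widetilde Q$ over the $k$ equal cells are limits of exchangeable sums of spacings, so they are exchangeable. The representation applies. Since $\widetilde Q$ is nondecreasing from $0$ to $1$, we must have $\sigma=0$, $a=1$, $\ell_j\ge0$ and $\sum_j\ell_j\le1$. This is (3).

Conversely, the spacings of $V_1,\ldots,V_n$ are exchangeable. Each $\eta_j$ falls independently into one of them, with probability equal to its length. So the spacings of the $Q_\ell(V_i)$ are exchangeable. Their joint densities, when they exist, are symmetric in the spacings and form a $P_0$-martingale. ∎

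### A.6 Proof of Theorem 4

**Step 1: Parts 1 and 2.** If $Z=0$ with positive probability, all the exponents are infinite. So assume $Z>0$. Conditional Jensen's inequality gives $-\log\mathbb EZ\le G_j\le\mathrm{KL}$.

The ratio $Y_{j+1}/Y_{j+2}$ is independent of $(Z,Y_{j+2})$. Therefore
$$
\mathbb E(Z\mid Y_{j+1})=\mathbb E\{\mathbb E(Z\mid Y_{j+2})\mid Y_{j+1}\},
$$
and Jensen's inequality gives $G_j\le G_{j+1}$. Suppose that $\mathrm{KL}<\infty$ and $Z$ is not constant. Then $g_{j+1}$ is strictly monotone, and $Y_{j+2}$ has a density given $Y_{j+1}$, so the inequality is strict. Similarly, $G_0>-\log\mathbb EZ\ge0$. A constant $Z$ means that $P$ is uniform on a set, and then $G_j=\mathrm{KL}$.

For a positive function $h$, Jensen's inequality applied to $h(Y_{j+1})\mathbb E(Z\mid Y_{j+1})$ yields
$$
G_j\ge\mathbb E\log h(Y_{j+1})-\log\mathbb E\{Zh(Y_{j+1})\}.
$$
With $j=0$ and $h(y)=y^{-1/2}$, this gives $G_0\ge\mathrm{KL}/2-C$ for an absolute constant $C$. This settles the case $\mathrm{KL}=\infty$.

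Now take $j=m$ and $h(y)=m/y$. This bet gives equal mass to all complete blocks, as does the predictive rule of Hill (1968). With $\psi$ the digamma function, we obtain
$$
G_m\ge\mathrm{KL}+\log m-\psi(m+1)\ge\mathrm{KL}-1/(2m).
$$

**Step 2: Part 3.** Let $\Phi(x)=x\log x-x+1$, so that $0\le\Phi(x)\le(x-1)^2$. When $p>0$ almost everywhere, both $y^jA_j/j!$ and $y^jA_{j+1}/j!$ integrate to one. Thus
$$
G_j=\int_0^\infty\frac{y^j}{j!}\,A_j\,\Phi(A_{j+1}/A_j)\,dy. \tag{5}
$$
We have $A_j\to e^{-y}$ and $A_{j+1}-A_j=\varepsilon\int hp^{j+1}e^{-py}\,du$. Since $\int h=0$, Taylor's theorem gives
$$
\varepsilon^{-2}(A_{j+1}-A_j)\to(j+1-y)e^{-y}.
$$
For small $\varepsilon$, it also gives $(A_{j+1}-A_j)^2/A_j\le C\varepsilon^4(1+y)^2e^{-y/2}$. By dominated convergence, $G_j/\varepsilon^4$ tends to half the variance of a $\mathrm{Gamma}(j+1)$ variable, which is $(j+1)/2$. Averaging over $j<m$ gives the formula for $K_m$.

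**Step 3: Part 4.** Put $b=(1-\rho w)/(1-w)$, and define
$$
a(y)=w\rho^{j+1}e^{-\rho y},\qquad c(y)=(1-w)b^{j+1}e^{-by}.
$$
Then $A_j=a+c$ and $A_{j+1}=\rho a+bc$. The solution $y_0$ of $a=c$ satisfies
$$
y_0\sim\frac{\log(1/w)}{1-\rho},\qquad a(y_0)\sim(w\rho^{j+1})^{1/(1-\rho)} .
$$
With $s=y-y_0$,
$$
A_j\Phi(A_{j+1}/A_j)\le2a(y_0)\min\{e^{-\rho s},e^{(1-2\rho)s}\}+2(b-1)^2c(y).
$$
The last term contributes $O(w^2)$ to (5). This is $o\{a(y_0)\}$ because $\rho<1/2$. Dominated convergence in $s$ gives $G_j\sim c_\rho\,a(y_0)\,y_0^j/j!$, where
$$
c_\rho=\int_{\mathbb R}(e^{-\rho s}+e^{-s})\,\Phi\Big(\frac{\rho e^{-\rho s}+e^{-s}}{e^{-\rho s}+e^{-s}}\Big)\,ds\in(0,\infty).
$$
Hence $K_m\sim G_{m-1}/m$, and the stated ratio follows. ∎

### A.7 Proof of Corollary 1

A Borel injection preserves the Lebesgue decomposition and the likelihood ratio of two measures. So $Z$ has the stated law, which does not involve the coordinate ordering. Theorems 1 and 4 give $G_1>0$ and the lower bound $\sup_mG_m=\mathrm{KL}$.

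If $\mathrm{KL}<\infty$, the mixture divided by $\prod_{i\le n}p(U_i)$ is a nonnegative $P$-supermartingale. It is almost surely bounded, which gives the matching upper bound. ∎

## Appendix B Proofs of auxiliary results

### B.1 Proof of Lemma 1

Put $V_i=F(U_i)$. Let $J_1,\ldots,J_t$ be the closed intervals into which $V_1,\ldots,V_{t-1}$ cut $[0,1]$. Let $e_i=t|J_i|$, and let $x_i$ be $t$ times the increment of $Q$ over $J_i$. The $x_i$ are the scaled first-order spacings of the $U_i$.

**Step 1: Windows.** Fix $r,s\ge1$. We claim that the empirical law of
$$
(x_{i+1},\ldots,x_{i+r},\,e_{i+1},\ldots,e_{i+r}),
$$
over multiples $i$ of $s$, converges almost surely to the law of $(Z\xi_{1:r},\xi_{1:r})$.

Given $\varepsilon>0$, choose a continuous $z\ge0$ with $\int|Q'-z|<\varepsilon^2$. Choose a finite union of intervals, of total length below $\varepsilon$, that carries all but $\varepsilon^2$ of the singular part of $dQ$. Jumps at $0$ and $1$ count as singular. At most $\{\varepsilon+o(1)\}t$ of the $J_i$ meet this union. Summing over the others,
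$$
t^{-1}\sum_i\Big|x_i-t\int_{J_i}z\Big|\le2\varepsilon^2 .
$$
By the Glivenko–Cantelli theorem and uniform continuity, $t^{-1}\sum_i|t\int_{J_i}z-z(i/t)e_i|\to0$. Thus $|x_i-z(i/t)e_i|\le\varepsilon$ for all but $\{3\varepsilon+o(1)\}t$ indices.

Consider the empirical average of a bounded Lipschitz function. Replacing $x_i$ by $z(i/t)e_i$ changes it by $O(\varepsilon)+o(1)$. For each $t$, the vector $(e_i)$ is distributed as $(\xi_i/\bar\xi)$. Replacing $\bar\xi$ by one changes the average by $O(|\bar\xi-1|)$.

The resulting average has bounded differences of order $1/t$. Its mean converges to the corresponding expectation for $(z(V_1)\xi_{1:r},\xi_{1:r})$. The Chernoff and McDiarmid inequalities make all fixed deviations exponentially unlikely. The Borel–Cantelli lemma, followed by $\varepsilon\to0$, proves the claim. The first two assertions of the lemma follow.

**Step 2: Weighted laws.** Write $\Gamma_m=\xi_1+\cdots+\xi_m$. The quantity $tP(B_{i,t})$ is the sum of the $e_l$ in block $i$. For continuous $f\ge0$ on $[0,\infty]$, Step 1 and the portmanteau theorem give
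$$
\liminf_t\int f\,d\nu_{1,t}\ge m^{-1}\mathbb E\{\Gamma_mf(Z\Gamma_m)\}=\mathbb Ef(Y_{m+1}).
$$
Applying this also to $\max f-f$ proves $\nu_{1,t}\to\nu_1$.

For continuous $f$ with compact support in $[0,\infty)$,
$$
\int f\,d\nu_{0,t}=t^{-1}\sum_iy_{i,t}f(y_{i,t})\to m^{-1}\mathbb E\{Y_mf(Y_m)\}=\mathbb E\{Zf(Y_{m+1})\}.
$$
Each $\nu_{0,t}$ has total mass one, so the remaining mass goes to $\infty$. ∎

### B.2 Proof of Lemma 2

For constants depending on $j$ and $P$, we have $ce^{-Cy}\le A_j(y)\le Cy^{-j}$. Since $\mathbb EZ\le1$ and $\mathbb E|\log Z|<\infty$, the variable $\log A_j(Y_l)$ is integrable for every $l\ge1$. Set $Y_0=0$ and $A_0(0)=1$.

Given $(Z,Y_j)$, the increment $Y_{j+1}-Y_j$ is exponential with mean $Z$. By Tonelli's theorem and (4),
$$
a_j-\mathbb E\log A_j(Y_{j+1})=\mathbb E\int_{Y_j}^{Y_{j+1}}g_j(y)\,dy=\mathbb E\int_0^\infty g_j(Y_j+s)e^{-s/Z}ds=\mathbb E\{Zg_j(Y_{j+1})\}=1 .
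$$
Therefore $G_j=a_{j+1}-\mathbb E\log A_j(Y_{j+1})=a_{j+1}-a_j+1$. Summing over $j<m$ finishes the proof. ∎

This identity is a form of the relation between information and causal estimation in the Poisson channel; see Atar and Weissman (2012).

### B.3 Proof of Lemma 3

**Step 1: Labels.** Put $t=n+1$ and $N=\lfloor t/m\rfloor$. Let cell $j$ have probability $\pi_j$ and height $q_j=k\pi_j$. Let $\mathcal T_n$ be the event that every cell count is within $n^{2/3}$ of $n\pi_j$. It holds eventually, almost surely. Define
$$
W_n=\mathbb 1_{\mathcal T_n}\,e^{\theta S_n}\prod_{i\le n}q(U_i).
$$

Give a complete block the label $j$ if its closure lies in the interior of cell $j$, and the label $0$ otherwise. Outside a null set, at most $k+1$ blocks have label $0$. Fix $\delta>0$, and set $\pi_0=\delta$, $q_0=0$ and $\varphi_0=1$. For $j\ge1$, set $\varphi_j(y)=q_j^me^{-q_jy}$. Define
$$
\chi_j(i)=\varphi_j(y_i)\exp[\theta u_i\{q_j\wedge M-g_m^q(y_i)\}].
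$$

A block with a nonzero label holds $m$ observations, counting its right endpoint. Only $O(1)$ observations lie outside such blocks. Moreover, $\sum_iq_{[i]}y_i\le t\int q=t$. Hence
$$
W_n\le Ce^t\sum_{l\in\mathcal L_n}\prod_{i=1}^N\chi_{l_i}(i), \tag{6}
$$
where $\mathcal L_n$ is the deterministic set of label sequences that can occur when $W_n>0$.

The nonzero labels are nondecreasing, so $|\mathcal L_n|$ is polynomial in $n$. Uniformly over $\mathcal L_n$, the label counts satisfy $N_0=O(1)$ and $N_j/N\to\pi_j$ for $j\ge1$. Labels with $\pi_j=0$ do not occur.

**Step 2: Averaging over block permutations.** Permuting the blocks permutes the pairs $(y_i,u_i)$. For fixed $l$, the average of $\prod_i\chi_{l_i}(i)$ over block permutations therefore equals its average over rearrangements of $l$. Expanding the numerator below shows that this average is at most
$$
\frac{\prod_{i=1}^N\sum_{j=0}^k\pi_j\chi_j(i)}{\binom{N}{N_0,\ldots,N_k}\prod_{j=0}^k\pi_j^{N_j}} .
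$$
The denominator is $e^{o(n)}$ uniformly over $\mathcal L_n$, by Stirling's formula.

The weights $\pi_j\varphi_j(y_i)$ sum to $A_m^q(y_i)+\delta$. Under these weights, normalized, the mean of $q_j\wedge M$ is at most $g_m^q(y_i)$. Hoeffding's lemma gives
$$
\sum_j\pi_j\chi_j(i)\le\{A_m^q(y_i)+\delta\}e^{\theta^2M^2}.
$$

Put $\Pi_n=\prod_{i\le N}\{A_m^q(y_i)+\delta\}$. The null law of the spacings, $E_n$ and $\Pi_n$ are all invariant under block permutations. Averaging (6) thus yields
$$
\mathbb E_0(E_nW_n/\Pi_n)\le\exp\{n+\theta^2M^2n+o(n)\}.
$$

**Step 3: Change of measure.** The same bound holds for the $P$-expectation of $E_nW_n/\{\Pi_n\prod_ip(U_i)\}$. By Markov's inequality and the Borel–Cantelli lemma, almost surely,
$$
\log E_n+\theta S_n\le n+\theta^2M^2n+\log\Pi_n+\sum_{i\le n}\log\frac{p(U_i)}{q(U_i)}+o(n).
$$
The last sum is $n\mathrm{KL}(p\|q)+o(n)$. By Lemma 1, $n^{-1}\log\Pi_n\to m^{-1}\mathbb E\log\{A_m^q(Y_m)+\delta\}$.

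Let $\delta\downarrow0$. The function $y^{m-1}A_m^q(y)/\Gamma(m)$ is a probability density, so Gibbs' inequality gives $\mathbb E\log A_m^q(Y_m)\le a_m$. Lemma 2 completes the proof. ∎

### B.4 Proof of Lemma 4

**Case 1: Bounded variation.** On $[\delta,R]$, both $\nu_{1,t}$ and $g_m\nu_{0,t}$ converge weakly to the same atomless measure. Their difference therefore tends to zero uniformly over subintervals. Integration by parts proves the claim.

**Case 2: Dependence on the multiset only.** Apply Lemma 3 with $n=t-1$, $u_i=y_if_t(y_i)/(LR)$ and $E_n=E_n^\star$. By Theorem 2, the term $K_m$ cancels. Optimizing over $\theta>0$ gives
$$
\limsup_nS_n/n\le2M\,\mathrm{KL}(p\|q)^{1/2}.
$$

Now $\int f_t\,d\nu_{1,t}=\sum_if_t(y_i)\int_{B_{i,t}}p$. Replacing $p$ by $q\wedge M$ costs at most $L\|p-q\wedge M\|_1$. After this replacement, the incomplete block and the blocks with label $0$ contribute $O(1/t)$, because $f_t$ vanishes above $R$. Consequently, the upper limit in the lemma is at most
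$$
L\|p-q\wedge M\|_1+2LRM\,\mathrm{KL}(p\|q)^{1/2}+L\sup_{[\delta,R]}|g_m^q-g_m| .
$$
The maps $x\mapsto x^{j+1}e^{-xy}$ are Lipschitz on $[0,\infty)$, uniformly in $y\ge\delta$. Also, $A_m$ is bounded away from zero on $[\delta,R]$. So $q\to p$ in $L^1$ implies $g_m^q\to g_m$ uniformly there. Let $k\to\infty$ along dyadic values, and then let $M\to\infty$. ∎

## Appendix C Discussion and future work

The arrival order of an i.i.d. sample is ancillary, so the gain in Theorem 4 may seem paradoxical. It arises because the multiset of spacings is not sufficient: it forgets which spacings are adjacent. A sequential bet recovers part of this information by recording the length of the block that each observation splits. By (1), $G_m=(m+1)K_{m+1}-mK_m$. The sequential test earns the marginal value of one more spacing in a block, whereas the classical test earns the average value of the first $m$.

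Our results concern first-order exponents at a fixed alternative, and they make no claim about power at moderate sample sizes. Second-order terms, and the analogue of $G_m$ for composite nulls, remain open.
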